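# Four Real-Weighted Neurons Are Necessary and Sufficient to Realize All Continuous ω-Translations

Claude

*Autonomous unpublished manuscript*

**Interactive recurrent neural networks with saturated-linear neurons and real weights are known to realize exactly the continuous translations of infinite bit streams. We determine how many neurons this takes, counting the two binary output neurons but not the input line, and placing no bound on the output delay. We exhibit one network of four neurons, with fixed rational synaptic weights, that realizes every continuous translation when a single real bias is suitably chosen. A computable bias suffices exactly for the recursive continuous translations. We then prove that a network with only one analog neuron cannot even repeat each input bit twice, whatever its real weights and however many Boolean neurons it has. Consequently, three neurons do not suffice.**

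## 1 Introduction

A universality theorem for neural networks raises the question of how small a universal network can be. For computation on finite inputs, this question has a long history.

Siegelmann and Sontag (1995) simulated a universal Turing machine with 886 saturated-linear neurons and rational weights. Indyk (1995) lowered the number to 25, and Siegelmann and Margenstern (1999) reached nine with higher-order neurons. Šíma (2020) counted only the analog neurons and showed that three suffice when a Boolean network controls them. With real weights, networks go beyond Turing machines (Siegelmann & Sontag, 1994).

Building on van Leeuwen and Wiedermann (2001), Cabessa and Siegelmann (2012) moved the theory to an interactive setting. There a network receives a new bit at every step, forever, and has no way to pause its environment. They proved that real-weighted networks realize precisely the continuous translations of such streams. Their construction includes subnetworks that simulate Turing machines, and its size is left unspecified.

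We show that the optimal size is four, including the two output neurons. The universal network is given by four explicit equations, in which only one bias depends on the translation. The matching lower bound holds for a very simple task: writing every input bit twice. In the interactive setting, this task therefore requires as many neurons as any continuous translation does.

Sections 2 and 3 fix the notation and the model. Section 4 states the results and compares them with earlier work. The construction occupies section 5 and the lower bound section 6. Section 7 discusses what remains open.

## 2 Preliminaries

The letters of a word $w$ are $w(0),w(1),\dots$, its length is $|w|$, and $w[0{:}n]=w(0)\cdots w(n)$. For $Y\in\{0,1\}^\omega$, we write $0.Y=\sum_{i\ge0}Y(i)2^{-i-1}$. For a bit $b$, we write $\bar b=1-b$.

An *ω-translation* is a map $\psi:\{0,1\}^\omega\to\{0,1\}^{\le\omega}$. A function $f:\{0,1\}^*\to\{0,1\}^*$ is *monotone* if it preserves the prefix order. We call $\psi$ *continuous* if some monotone $f$ satisfies $\psi(s)=\lim_n f(s[0{:}n])$ for all $s$. We call it *recursive continuous* if $f$ can be chosen recursive.

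The *doubling translation* is the recursive continuous map

$$\mathrm{dbl}(s)=s(0)s(0)s(1)s(1)s(2)s(2)\cdots.$$

We use the same notation for finite words.

## 3 Interactive Recurrent Neural Networks

We use the model of Cabessa and Siegelmann (2012, section 4). An interactive recurrent neural network with real weights, or IRNN[ℝ], has $N$ neurons and one input line $u$. All activations start at 0. On the input stream $s$, the line carries $u(t)=s(t)$, and

$$x_i(t+1)=\sigma\Big(\sum_{j=1}^N a_{ij}x_j(t)+b_iu(t)+c_i\Big),\qquad \sigma(y)=\min(1,\max(0,y)).$$

The input line may project to any neuron and is not itself counted as one.

A neuron is *Boolean* if its value lies in $\{0,1\}$ at all times and on all inputs. Otherwise it is *analog*. Two of the $N$ neurons, the data neuron $d$ and the validation neuron $v$, are required to be Boolean. The network outputs $d(t)$ at those times $t$ for which $v(t)=1$. It *realizes* $\psi$ if its output on every stream $s$ is $\psi(s)$.

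Our lower bound applies to a larger class, which is the one-analog-unit model of Šíma (2020) run under the above protocol. A *hybrid network* has one saturated-linear neuron and any finite number of threshold (Heaviside) neurons, among them $d$ and $v$. Its weights are arbitrary reals.

Every IRNN[ℝ] with at most one analog neuron is equivalent to a hybrid network. Indeed, replacing $\sigma$ by a threshold at $1/2$ in each Boolean neuron changes no run.

## 4 The Computational Power of Small Networks

**4.1 The Classical Case.** The universal networks cited in section 1 have rational weights and work on finite inputs. Their sizes are therefore points of comparison rather than bounds for our problem.

The closest lower bound is that one analog neuron, with any number of threshold neurons, cannot recognize $\{0^n1^n:n\ge1\}$, even with real weights (Šíma, 2020; see also Šíma, 2021). This already speaks against universality with one analog neuron. In that setting, however, the network requests each input symbol when it is ready, so doubling needs no analog neuron at all. The obstruction proved here comes from the uninterrupted input, and its proof does not use the classical one.

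**4.2 The Interactive Case.** For a real number $\theta$, let $\mathcal U_\theta$ be the following network with neurons $h,x,d,v$. All variables on the right are taken at time $t$.

$$
\begin{aligned}
h(t+1)&=\sigma\big(2^{-16}h+2^{-20}(1-d)+2^{-29}u\big),\\
x(t+1)&=\sigma\big(2x+(2-2^{-16})h-d-2^{-20}(1-d)-2^{-29}u+\theta\big),\\
d(t+1)&=\sigma\big(64x+64h-32d-14\big),\\
v(t+1)&=\sigma\big(512x+512h-333\big).
\end{aligned}
$$

When we say that $\mathcal U_\theta$ realizes a translation, we include the requirement that $d$ and $v$ be Boolean.

**Theorem 1.** *For an ω-translation $\psi$, these three statements are equivalent:*

*A. Some IRNN[ℝ] realizes $\psi$.*

*B. The network $\mathcal U_\theta$ realizes $\psi$ for some real $\theta$.*

*C. The translation $\psi$ is continuous.*

*Moreover, $\theta$ can be chosen computable if and only if $\psi$ is recursive continuous.*

**Proof.** Clearly B implies A, and A implies C by Cabessa and Siegelmann (2012, theorem 4). The rest is given by propositions 1 and 2 in section 5. ∎

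**Theorem 2.** *No hybrid network realizes* dbl. *In particular, every IRNN[ℝ] realizing* dbl *has at least two analog neurons, and hence at least four neurons.*

**Proof.** The first statement is proposition 3 in section 6. The second follows because $d$ and $v$ are Boolean. ∎

These results also locate the first size at which super-Turing behavior appears.

**Theorem 3.** *IRNN[ℝ]s with two neurons are finite-state. Those with three neurons realize every constant ω-translation, including the nonrecursive ones, but do not realize* dbl. *Those with four neurons realize all continuous ω-translations.*

**Proof.** A network consisting only of $d$ and $v$ has at most four states. Constant translations are treated at the end of section 5. The remaining claims are theorems 1 and 2. ∎

## 5 Networks with Four Neurons

This section proves theorem 1. Storing words in the digits of an activation, and advice in the digits of a weight, goes back to Siegelmann and Sontag (1994, 1995). Pairing an expanding coordinate with a contracting one is familiar from Moore (1990) and Koiran, Cosnard, and Garzon (1994). The difficulty here is that no neuron is left for a finite control.

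The neuron $h$ records the entire past of $u$ and $d$. Whenever $x$ saturates, the network starts to read the binary expansion of $\theta+h$. Carries in this sum let the digits of $\theta$ act on the recorded bits. To combine two distant bits, the network temporarily stores one of them in the *time* of its next saturation.

**5.1 Programs and Passes.** A *program* is an infinite sequence $\pi=\pi_1\pi_2\cdots$ of instructions from the table below. We call $j$ the *depth* of $\pi_j$. Each instruction has a 16-bit code, with positions numbered from 0 to 15. The last column shows the block obtained by adding, in binary, a bit $g$ at position 3 and a bit $u$ at position 12.

| Instruction | Code | Block |
|---|---|---|
| nop | $0000\,0001\,0000\,0001$ | $000g\;0001\;0000\;u001$ |
| copy | $0000\,0001\,0000\,1001$ | $000g\;0001\;000u\;\bar u001$ |
| not | $0001\,0001\,0000\,0001$ | $00g\bar g\;0001\;0000\;u001$ |
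| out₀ | $0001\,0101\,0000\,0001$ | $00g\bar g\;0101\;0000\;u001$ |
| out₁ | $0001\,1001\,0000\,0001$ | $00g\bar g\;1001\;0000\;u001$ |
| reset | $0000\,0000\,0100\,0001$ | $000g\;0000\;0100\;u001$ |

Let $\theta(\pi)\in(0,1)$ be the number whose binary expansion is the *header* $0000\,0000\,1000\,0001$, followed by the codes of $\pi_1,\pi_2,\dots$.

In a given run, call an integer $\tau$ *marked* if $\tau<0$ or $d(\tau)=1$. A *slot* is a nonnegative integer congruent to 2 or 11 modulo 16.

**Lemma 1.** *In $\mathcal U_{\theta(\pi)}$, the neurons $d$ and $v$ are Boolean. Each run divides into consecutive passes, the first starting at time 0. A pass starting at time $T$ spends 16 steps on the header, whose slots are unmarked. Then, for $j=1,2,\dots$, at time $T+16j$ it applies $\pi_j$ to the instant $T-j$, with the following effects.*

1. *If $\pi_j=\mathsf{reset}$ and $T-j$ is marked, the pass ends at depth $j$, and the next pass starts at time $T+16j$. Otherwise the instruction lasts 16 steps.*
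2. *If $\pi_j=\mathsf{out}_b$ and $T-j$ is marked, the bit $b$ is output during these steps. Nothing else is ever output.*
3. *Suppose that the pass does not end at depth $j$. The slot $T+16j+2$ is marked iff $\pi_j\in\{\mathsf{not},\mathsf{out}_0,\mathsf{out}_1\}$ and $T-j$ is unmarked. The slot $T+16j+11$ is marked iff $\pi_j=\mathsf{copy}$, $T-j\ge0$, and $s(T-j)=1$.*

**Proof.** Write $\theta=\theta(\pi)$. Put $g(\tau)=1-d(\tau)$ for $\tau\ge0$, and $g(\tau)=u(\tau)=0$ for $\tau<0$. Thus $\tau$ is marked iff $g(\tau)=0$. If $d$ is binary before time $t$, then

$$h(t)=\sum_{j\ge1}2^{-16j}\big(2^{-4}g(t-j)+2^{-13}u(t-j)\big).$$

Hence $\theta+h(t)=0.W_t$, where $W_t$ is the header followed by the blocks of the instructions $\pi_j$, evaluated at $g(t-j)$ and $u(t-j)$. In particular,

$$2^{-9}<0.W_t<2^{-8},\qquad \theta=0.W_0.\tag{5.1}$$

The header and all blocks begin with 00 and end with 001. Inspection of the table gives three properties of $W_t$.

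- (i) Neither 111 nor 1011 occurs.
- (ii) The word 11 starts exactly at position 3 of the $\mathsf{out}_1$ blocks with $g=0$. The word 10101 starts exactly at position 3 of the $\mathsf{out}_0$ blocks with $g=0$.
- (iii) The word $0^8$ starts only at position 0 of the header and at positions 0 and 1 of the reset blocks with $g=0$. These blocks begin with $0^9$.

Let $\xi(t)=x(t)+h(t)+\theta$. We prove the following invariant by induction on $t$. If the current pass started at time $T$, and $Y$ is $W_T$ with its first $t-T$ bits removed, then

$$\xi(t)=0.Y,\qquad d(t)=Y(0).$$

This holds at $t=0$. Assume it at time $t$, and let $Y'$ be $Y$ without its first bit, so that $0.Y'=2\xi(t)-d(t)$.

The argument of $\sigma$ in the equation for $x$ equals $0.Y'-0.W_{t+1}$, which is less than 1. Therefore

$$\xi(t+1)=\max(0.Y',\,0.W_{t+1}).$$

If $Y'$ starts at a reset block with $g=0$, then $0.Y'\le2^{-9}$. By equation 5.1, $\xi(t+1)=0.W_{t+1}$, and a new pass starts. A pass thus never reaches position 1 of such a block. In every other case, (iii) shows that $Y'$ does not begin with $0^8$. Then $0.Y'\ge2^{-8}$, and the pass continues.

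The argument of $\sigma$ for $d$ is $32(0.Y')-64\theta-14$. It exceeds 1 if $Y'(0)=1$. If $Y'(0)=0$, then (i) gives $0.Y'\le7/16$, and the argument is negative. So $d(t+1)=Y'(0)$. When a new pass starts, this bit is 0, as is the first bit of the header. The invariant is preserved, and statements 1 and 3 follow from the table.

The argument of $\sigma$ for $v$ is $512(0.Y)-512\theta-333$, where $1<512\theta<2$. If $Y$ begins with 11 or 10101, then $512(0.Y)\ge336$, so $v(t+1)=1$. Otherwise, (i) gives $0.Y\le0.10100111=334/512$, so $v(t+1)=0$. The validated bit is $d(t+1)=Y(1)$. Statement 2 now follows from (ii). ∎

**5.2 Evaluating Circuits.** Every pass executes the program from its beginning. We must therefore ensure that an instruction, once used, does no harm in later passes.

Call reset, $\mathsf{out}_0$, and $\mathsf{out}_1$ *tests*. A test *fires* when it is applied to a marked instant. Call copy, not, $\mathsf{out}_0$, and $\mathsf{out}_1$ *writers*. Only writers can mark slots.

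A depth $j$ is *aligned* if $-j\equiv2$ or $11\pmod{16}$. From now on, tests are placed only at aligned depths. Since passes start at multiples of 16, tests are then applied only to slots and negative instants.

A pass starting at time $T$ is *clear to depth* $\ell$ if $T\ge\ell$ and no slot in $[T-\ell,T)$ is marked. In such a pass, no test of depth at most $\ell$ fires.

**Lemma 2.** *If a pass ends at depth $j$, and no writer has depth in $(j/2,j)$, then the next pass is clear to depth $2j$.*

**Proof.** Since $j$ is aligned, $j\ge5$. The instructions with depths in $(j/2,j)$ occupy at least the last $16(j/2-1)\ge2j$ steps of the pass, and they mark no slot. ∎

A *stage* is a finite program $\pi_1\cdots\pi_\ell$ together with a time $T$ such that, for every continuation of the program and every input:

- a pass starts at time $T$ and is clear to depth $\ell$;
- all earlier passes end at depths at most $\ell$.

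The marks and outputs before time $T$ then depend only on the finite program and the input. The empty program with $T=0$ is a stage.

A slot $a<T$ *holds* a predicate $F(s)$ if it is marked exactly on the inputs satisfying $F$. This remains true when the stage is extended. An extension is *silent* if it adds no output. In the extensions below, all unspecified new instructions are nop.

**Lemma 3.** *Every stage has extensions of the following kinds.*

1. *A silent extension in which $T-2\ell$ is as large as desired.*
2. *For any $\tau\ge0$, a silent extension in which some slot holds $s(\tau)$.*
3. *If a slot holds $F$, a silent extension in which some slot, as large as desired, holds $\neg F$.*
4. *If a slot holds $F$ and $b$ is a bit, an extension that outputs $b$ when $F$ is true and nothing otherwise.*

**Proof.** For statement 1, put reset at a large aligned depth $j>\max(T,2\ell)$. The pass starting at $T$ reaches this instruction and applies it to a negative instant. By lemma 2, we obtain a stage of length $j$ and time $T+16j$. We refer to this extension as *waiting*.

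For the other statements, let $\tau$ be the given instant or slot, and wait until $T-\tau>\ell$. Put copy, not, or $\mathsf{out}_b$, respectively, at depth $T-\tau$. This depth is aligned when $\tau$ is a slot. Then put reset at an aligned depth greater than $2T$. The pass starting at $T$ applies the chosen instruction to $\tau$, with the required effect by lemma 1. The resulting slot lies beyond $T$. Lemma 2 again shows that we obtain a stage. ∎

We always begin by waiting from the empty program with $j\ge16$. All slots below 256 are then unmarked on every input.

**Lemma 4.** *If slots $a$ and $b$ hold $F$ and $G$, there is a silent extension in which some slot holds $\neg F\wedge\neg G$.*

**Proof.** By negating slot 2, we obtain an arbitrarily large slot $\mu$ that is marked on every input. Choose it so that

$$\Delta=16\lfloor\mu/256\rfloor>\max(a,256).$$

Then $\mu-16\Delta$ is a slot below 256, and so is unmarked, while $\mu-17\Delta$ is negative. Wait until $T-2\ell\ge2\mu$, and define

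$$j_1=T-a,\qquad T_1=T+16j_1,\qquad i=T_1+16\Delta-b.$$

Choose an aligned $j_2>2(T_1+17\Delta)$, and define

$$T_2=T_1+16j_2,\qquad j_3=T_2+16\Delta-\mu.$$

These numbers satisfy

$$j_1\ge2\ell+\Delta,\qquad j_1+\Delta<i,\qquad i+\Delta<j_2/2,\qquad j_2<j_3.$$

Put not at depth $i$. Put reset at the five aligned depths $j_1$, $j_1+\Delta$, $j_2$, $j_3$, and $j_3+\Delta$. We follow the next three passes.

*The first pass stores $F$ in the timing.* It starts at $T$, and at depth $j_1$ it tests $a$. If $F$ is true, it ends at time $T_1$, and we call the run *early*. Otherwise, at depth $j_1+\Delta$ it tests $a-\Delta<0$ and ends at time $T_1+16\Delta$. We then call the run *delayed*. In both cases, lemma 2 makes the next pass clear to depth $2j_1\ge j_1+\Delta$.

*The second pass writes the result.* In both cases it ends at depth $j_2$, where it tests a negative instant. Consider the slot

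$$c=T_1+16(\Delta+i)+2.$$

In a delayed run, $c$ belongs to the not instruction at depth $i$, which is applied to $b$. In an early run, it belongs to the nop instruction at depth $i+\Delta$. Hence $c$ is marked iff both $F$ and $G$ are false. By lemma 2, the next pass is clear to depth $2j_2$.

*The third pass restores a common timing.* In a delayed run, it starts at $T_2+16\Delta$, tests $\mu$ at depth $j_3$, and ends there. In an early run, it starts at $T_2$ and tests the unmarked slot $\mu-16\Delta$ at depth $j_3$. It then tests $\mu-17\Delta<0$ at depth $j_3+\Delta$ and ends there. In both cases, the next pass starts at time

$$T'=T_2+16(j_3+\Delta),$$

and by lemma 2 it is clear to depth $2j_3\ge j_3+\Delta$.

We have obtained a stage of length $j_3+\Delta$ and time $T'$. All output instructions have depth at most $\ell$, and all three passes are clear to that depth. The extension is therefore silent. ∎

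**Proposition 1.** *Every continuous ω-translation is realized by $\mathcal U_{\theta(\pi)}$ for some program $\pi$.*

**Proof.** Let $\psi$ be the limit of a monotone function $f$. Define words $w_n(s)$ by

$$f(s[0{:}n])=w_0(s)\cdots w_n(s).$$

The word $w_n(s)$ depends only on $s[0{:}n]$, so its length has a finite maximum $L_n$. Let $F_{n,k,b}(s)$ state that $|w_n(s)|>k$ and that the letter of index $k$ in $w_n(s)$ is $b$. This is a Boolean function of $s(0),\dots,s(n)$, so it is computed by a circuit of NOR gates.

We extend the program in rounds $n=0,1,\dots$. Round $n$ begins by waiting. Then, for $k=0,\dots,L_n-1$ in order and for both bits $b$, it does the following:

1. Load $s(0),\dots,s(n)$ into slots, by lemma 3.
2. Evaluate a NOR circuit for $F_{n,k,b}$, gate by gate, by lemma 4.
3. Output $b$ if $F_{n,k,b}$ is true, by lemma 3.

The stages converge to an infinite program $\pi$, and their times tend to infinity. On every input $s$, the output at the end of round $n$ is $f(s[0{:}n])$. The full output is therefore $\psi(s)$. ∎

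**Proposition 2.** *An ω-translation is recursive continuous iff it is realized by $\mathcal U_\theta$ for some computable $\theta$.*

**Proof.** If $f$ is recursive, every choice in the preceding construction can be made effectively. The binary expansion of $\theta(\pi)$ is then recursive.

Conversely, suppose that $\theta$ is computable. Each activation at time $t$ can be approximated to any precision from the first $t$ input bits. Since $d(t)$ and $v(t)$ are binary, they can be computed exactly. The map sending $w$ to the output up to time $|w|$ is thus recursive and monotone, and its limit is the realized translation. ∎

It remains to realize constant translations with three neurons, as claimed in theorem 3. Delete $h$ from the network and use $x(t+1)=\sigma(2x-d+\theta)$. The proof of lemma 1 applies with all blocks evaluated at $g=u=0$. A program made of $\mathsf{out}_0$, $\mathsf{out}_1$, and nop then runs in a single pass, in which every output instruction fires. Any prescribed finite or infinite word can be produced in this way.

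## 6 Networks with One Analog Neuron

This section proves theorem 2. Throughout, we suppose that some hybrid network realizes dbl, and we derive a contradiction.

The network must keep a growing backlog of bits, and its analog neuron must expand small differences in order to retrieve them. We show that the differences created in disjoint time intervals add up. Storing information at a positive rate then makes the reachable values dense in an interval, whereas correct output forces them to be isolated. This use of density is in the spirit of Furstenberg (1967).

**6.1 Pending Words and Safe Runs.** Write a state as $z=(q,x)$. Here $q$ ranges over a finite set $Q$ of Boolean vectors, which include $d$ and $v$. The analog value evolves by

$$x(t+1)=\sigma\big(\beta x(t)+c(q(t),u(t))\big).$$

There is a finite set $\Theta\subseteq[0,1]$, containing 0 and 1, such that for fixed $q$ and $u$ the next Boolean vector is constant on each component of $[0,1]\setminus\Theta$.

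Let an input history $w$ of length $t$ lead to the state $z$. At most $t$ bits have been output before time $t$, and they form a prefix of $\mathrm{dbl}(w)$. Call the remaining suffix $p$ the *pending word*. On a continuation $s$, the output from $z$ onward is $p\cdot\mathrm{dbl}(s)$. So $p$ is the longest common prefix of the outputs from $z$ on $0^\omega$ and on $1^\omega$, and it depends only on $z$. Moreover,

$$t\le|p|\le2t,\quad\text{and }p\text{ determines the last }\lfloor t/2\rfloor\text{ bits of }w.\tag{6.1}$$

Each pending word, and hence each state, thus arises from only finitely many histories. Only finitely many states have $x\in\Theta$, so there is a time $t_0$ from which $x(t)\notin\Theta$ on all inputs. Call a state *late* if it is reachable at some time $t\ge t_0$. Transitions from late states never saturate.

Consequently, two runs of $n$ steps from the same late state end at analog values whose difference has the form $\sum_{i<n}\beta^i(c_i-c_i')$, where $c_i$ and $c_i'$ are values of $c$. There are finitely many such sums. Fix $\varepsilon_n>0$ such that each nonzero one has absolute value at least $\varepsilon_n$.

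Put $M=|Q||\Theta|$, and choose $n_0$ with $M(2/3)^{n_0-1}\le1/2$. Enlarge $t_0$ so that $t_0\ge n_0$, and let $\rho=\varepsilon_{n_0}/3$. A late state is *safe* if its analog value is at distance greater than $\rho$ from $\Theta$. We will repeatedly use the following fact.

> (★) If $(q,x)$ is safe, $(q,y)$ is late, and $|x-y|\le\rho$, then on either input bit their successors have the same Boolean part, and their analog difference is multiplied by $\beta$.

The next lemma uses a counting argument that is standard in pattern avoidance (see, e.g., Rosenfeld, 2020).

**Lemma 5.** *Let $w$ be a history with $|w|\ge t_0$. For every $j$, at least $(3/2)^j$ continuations of length $j$ keep the state safe at all times in $[|w|+n_0,\,|w|+j]$. Some infinite continuation keeps it safe from time $|w|+n_0$ onward.*

**Proof.** Consider any history of length at least $t_0$. By equation 6.1, its $2^{n_0}$ extensions by $n_0$ bits lead to distinct states. Two of these states with the same Boolean part are at least $3\rho$ apart. Hence at most $M$ of them are unsafe.

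Let $G_j$ count the continuations in the statement. We have $G_j=2^j$ for $j<n_0$. For $j+1\ge n_0$, a continuation that first fails at length $j+1$ extends one of the $G_{j+1-n_0}$ admissible words of length $j+1-n_0$. Therefore

$$G_{j+1}\ge2G_j-MG_{j+1-n_0}.$$

If all earlier ratios $G_{i+1}/G_i$ are at least $3/2$, the subtracted term is at most $M(2/3)^{n_0-1}G_j\le G_j/2$. By induction, $G_{j+1}\ge\frac32G_j$ for all $j$. The last claim follows from König's lemma. ∎

**Lemma 6.** $|\beta|>1$.

**Proof.** Suppose that $|\beta|\le1$, and let $t$ be large. By lemma 5, every history of length $t-n_0$ extends to one of length $t$ from which some infinite run is entirely safe. By equation 6.1, the states so obtained have at least $2^{\lfloor t/2\rfloor-n_0}$ different pending words, all of length at most $2t$.

By the pigeonhole principle, two of these states have the same Boolean part, analog values within $\rho$, and different pending words of equal length. Feed the safe continuation of the first state to both. By (★), their Boolean parts agree forever, so their outputs agree. This contradicts the difference between their pending words. ∎

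**6.2 The Expanding Case.** Put $B=|\beta|>1$. A *$k$-chain* is a sequence of late states $(q,x_0),\dots,(q,x_k)$ whose increments $x_i-x_{i-1}$ have a common sign and absolute values in $(\rho/(kB),\,\rho/k]$.

**Lemma 7.** *For some $k\ge1$, there is no $k$-chain.*

**Proof.** Let $X_q$ be the set of analog values of late states with Boolean part $q$. We first show that every point of $X_q$ is isolated in $X_q$.

Let $(q,x)$ be late, with pending word $p$. On $0^\omega$ and $1^\omega$, it outputs $p0$ and $p1$, respectively, within finitely many steps. These two finite runs avoid $\Theta$. By continuity, every state $(q,y)$ with $y$ close enough to $x$ produces the same Boolean vectors along them. If such a state is reachable, its pending word is therefore $p$. Only finitely many reachable states have this pending word, so $x$ is isolated.

Now suppose that $k$-chains exist for all $k$. Each spans an interval of length greater than $\rho/B$, with gaps at most $\rho/k$. Along a subsequence, the Boolean part is a fixed $q$ and the endpoints converge. Then $X_q$ is dense in a nondegenerate interval, which is impossible when all its points are isolated. ∎

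Fix such a $k$, and let $r=\rho/k$.

Consider a run $z(t)=(q(t),x(t))$ that is safe on $[a,b]$, where $a<b$. Let $S(a,b)$ be the finite set of values $y$ such that $(q(b),y)$ is reachable from $z(a)$ in exactly $b-a$ steps through safe states. We say that the window $[a,b)$ *hits* a time $T\ge b$ if some $y\in S(a,b)$ satisfies

$$r/B<B^{T-b}\,|y-x(b)|\le r.$$

Let $H(a,b)$ be the number of times that the window hits.

**Lemma 8.** *If a run is safe on $[t_1,T]$, then $T$ is not hit by $2k$ pairwise disjoint windows contained in $[t_1,T)$.*

**Proof.** Suppose that it is. For each window $[a_i,b_i)$, choose a witness $y_i$ and an input word leading safely from $z(a_i)$ to $(q(b_i),y_i)$. Put

$$\eta_i=\beta^{T-b_i}\big(y_i-x(b_i)\big).$$

Keep $k$ windows whose $\eta_i$ have the same sign, and number them chronologically.

Fix $m\le k$, and replace the input on the first $m$ windows by the chosen words. We claim that when exactly $j$ replaced windows have been completed and none is in progress, the state at time $t\le T$ is

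$$\big(q(t),\;x(t)+\beta^{t-T}(\eta_1+\dots+\eta_j)\big).$$

All these offsets have absolute value at most $kr=\rho$. Outside the replaced windows, the claim is preserved by (★), applied to the original run. During replaced window $j+1$, apply (★) instead to the chosen safe run from $z(a_{j+1})$. The old offset is still multiplied by $\beta$ at each step. At time $b_{j+1}$, that safe run has Boolean part $q(b_{j+1})$ and contributes the further offset $\beta^{b_{j+1}-T}\eta_{j+1}$. This proves the claim.

The states $(q(T),\,x(T)+\eta_1+\dots+\eta_m)$, for $m=0,\dots,k$, are therefore late and form a $k$-chain. This contradicts the choice of $k$. ∎

The next lemma says that a window with few hits carries little information.

**Lemma 9.** *There is a constant $C$ such that, for every run safe on $[a,b]$, the state $z(b)$ can be encoded in at most $C(1+H(a,b))$ bits, using a prefix code that depends only on $z(a)$ and $b-a$.*

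**Proof.** First write $q(b)$, using a fixed number of bits. This determines $S(a,b)$. Split that set at the midpoint of its convex hull, and write one bit to indicate the part containing $x(b)$. Repeat until a single point remains.

Let $D_1,\dots,D_m$ be the diameters of the sets that were split. Then $D_1\le1$ and $D_{i+1}\le D_i/2$. The $i$th set contains a point whose distance $\delta_i$ from $x(b)$ lies in $[D_i/2,D_i]$.

At most $1+\log_2(1/r)$ of the $\delta_i$ exceed $r$. Each of the others yields a unique hit time $T\ge b$. If indices $i<j$ yield the same time, then

$$1/B<\delta_j/\delta_i\le2^{1-(j-i)},$$

so at most $2+\log_2B$ indices yield any one time. Hence

$$m\le1+\log_2(1/r)+(2+\log_2B)\,H(a,b).\qquad∎$$

**Proposition 3.** *No hybrid network realizes* dbl.

**Proof.** Put $t_1=t_0+n_0$. Let $Z_L$ be the set of states at time $t_1+L$ of runs that are safe on $[t_1,t_1+L]$.

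By lemma 5, at least $(3/2)^L$ histories of length $t_1+L$ give such runs. By equation 6.1, at most $2^{\lceil(t_1+L)/2\rceil}$ of them lead to any one state. Since $\log_2(3/2)-1/2>1/12$,

$$\log_2|Z_L|\ge L/12-O(1).\tag{6.2}$$

We obtain a conflicting upper bound by using windows of several lengths. Fix an integer $K\ge24C(2k+1)$, and put $E_0=0$. For $i=1,\dots,K$, choose integers

$$n_i\ge K(1+E_{i-1}),\qquad E_i\ge n_i\quad\text{with}\quad B^{E_i-n_i}\varepsilon_{n_i}>r.$$

By the definition of $\varepsilon_{n_i}$, a window $[a,b)$ of length $n_i$ can hit only times $T\le a+E_i$.

Let $L$ be a common multiple of the $n_i$, and consider any run safe on $[t_1,t_1+L]$. For each $i$, partition $[t_1,t_1+L)$ into windows of length $n_i$, called the windows of *level* $i$. Call a hit of $T$ by such a window $[a,b)$ *remote* if

$$b+E_{i-1}\le T\le t_1+L.$$

In that case the window lies in $[T-E_i,\,T-E_{i-1})$. For a fixed $T$, these intervals are disjoint for different levels. Windows of the same level are disjoint as well. By lemma 8, each $T$ therefore receives fewer than $2k$ remote hits from all levels together. It follows that some level $i$ has at most $2kL/K$ remote hits.

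We now count the other hits of this level. Each of its $L/n_i$ windows has at most $E_{i-1}$ hits with $T<b+E_{i-1}$. At most $E_K$ windows hit a time beyond $t_1+L$, and each has at most $E_K$ hits. Concatenating the codes of lemma 9 along level $i$ thus gives a word of length at most

$$C\Big(\frac{L}{n_i}(1+E_{i-1})+\frac{2kL}{K}+E_K^2\Big)\le\frac{C(2k+1)}{K}\,L+CE_K^2\le\frac{L}{24}+CE_K^2.$$

This word, the level $i$, and the state $z(t_1)$ determine $z(t_1+L)$. There are $K$ levels and at most $2^{t_1}$ choices of $z(t_1)$. Hence

$$\log_2|Z_L|\le L/24+O(1),$$

where the constant does not depend on $L$. For large $L$, this contradicts equation 6.2. ∎

## 7 Conclusion

The characterization of real-weighted interactive networks by Cabessa and Siegelmann (2012) holds with four neurons and fails with three. If only analog neurons are counted, it holds with two and fails with one, even when the Boolean neurons may use exact thresholds. Three neurons already produce nonrecursive output, but retaining and returning an uninterrupted input takes a fourth.

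Two questions remain open. First, our construction uses a computable real bias for recursive continuous translations. We have not shown that four neurons suffice when every parameter must be rational, although the lower bound applies in that case too. Second, the construction is slow, since each simulated gate multiplies the elapsed time by at least a constant factor greater than one. We do not know whether four neurons can simulate larger interactive networks with only polynomial slowdown.

## References

Cabessa, J., & Siegelmann, H. T. (2012). The computational power of interactive recurrent neural networks. *Neural Computation, 24*(4), 996–1019.

Furstenberg, H. (1967). Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. *Math. Systems Theory, 1*, 1–49.

Indyk, P. (1995). Optimal simulation of automata by neural nets. In *STACS 95* (pp. 337–348). Berlin: Springer.

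Koiran, P., Cosnard, M., & Garzon, M. (1994). Computability with low-dimensional dynamical systems. *Theor. Comput. Sci., 132*, 113–128.

Moore, C. (1990). Unpredictability and undecidability in dynamical systems. *Phys. Rev. Lett., 64*, 2354–2357.

Rosenfeld, M. (2020). Another approach to non-repetitive colorings of graphs of bounded degree. *Electron. J. Combin., 27*(3), P3.43.

Siegelmann, H. T., & Margenstern, M. (1999). Nine switch-affine neurons suffice for Turing universality. *Neural Networks, 12*, 593–600.

Siegelmann, H. T., & Sontag, E. D. (1994). Analog computation via neural networks. *Theor. Comput. Sci., 131*(2), 331–360.

Siegelmann, H. T., & Sontag, E. D. (1995). On the computational power of neural nets. *J. Comput. Syst. Sci., 50*(1), 132–150.

Šíma, J. (2020). Analog neuron hierarchy. *Neural Networks, 128*, 199–215.

Šíma, J. (2021). *Stronger separation of analog neuron hierarchy by deterministic context-free languages.* arXiv:2102.01633.

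van Leeuwen, J., & Wiedermann, J. (2001). Beyond the Turing limit: Evolving interactive systems. In *SOFSEM 2001: Theory and practice of informatics* (pp. 90–109). Berlin: Springer.
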